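# Strong convergence of the mixed projection method for nondegenerate pseudomonotone systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $U,V$ be nonempty closed convex subsets of a real Hilbert space $H$, and let $F:U\to H$ and $K:V\to H$ be continuous and bounded on bounded sets. We study the problem of finding $[u^*,v^*]\in U\times V$ with

$$\begin{cases}\langle Fu^*-v^*,x-u^*\rangle\ge 0,& x\in U,\\ \langle Kv^*+u^*,y-v^*\rangle\ge 0,& y\in V,\end{cases}$$

when $[u,v]\mapsto[Fu-v,Kv+u]$ is pseudomonotone. Zeng and Yao proved that their mixed projection method, with small steps and summable regularization, converges strongly provided that a subsequence of the iterates approaches the solution set. We obtain convergence with no hypothesis on the iterates. Suppose that the system is solvable and that neither inequality holds identically. Then the same iteration, with suitably small steps and a vanishing, nonsummable regularization of bounded variation, converges strongly to the solution nearest to the anchor. No Lipschitz, uniform or weak continuity is assumed. Examples show that neither the nondegeneracy of the system nor the nonsummability can be omitted.

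**Keywords** System of variational inequalities · Pseudomonotone mapping · Iterative regularization · Strong convergence

**Mathematics Subject Classification** 47J20 · 47J25 · 47H05 · 65K15

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $U,V\subseteq H$ are nonempty, closed and convex, and $C=U\times V\subseteq H\times H$. The mappings $F:U\to H$ and $K:V\to H$ are continuous and *bounded*, that is, bounded on bounded sets. We denote by $\Omega$ the set of all $[u^*,v^*]\in C$ such that

$$\begin{cases}\langle Fu^*-v^*,x-u^*\rangle\ge 0,& x\in U,\\ \langle Kv^*+u^*,y-v^*\rangle\ge 0,& y\in V.\end{cases}\tag{1.1}$$

This is the variational inequality on $C$ for $T[u,v]=[Fu-v,Kv+u]$. For $U=V=H$ it reduces to the Hammerstein equation $u+KFu=0$. Zeng and Yao [20] introduced (1.1) together with the *mixed projection method*

$$z_{n+1}=(1-\alpha_n)z_n+\alpha_nP_C\big(z_n-\lambda_n(Tz_n+\theta_n(z_n-w))\big),\tag{1.2}$$

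where $z_0,w\in C$ and $P_C$ is the metric projection. A step uses one value of each of $F,K$ and one projection onto each of $U,V$.

Iterations of this type go back to Bakushinskii and Polyak [1] and Bruck [6], and Chidume and Zegeye [9] applied them to Hammerstein equations. These works assume monotonicity, as do the recent papers [8,15]. Projection methods with one evaluation per step are also known to converge under strong pseudomonotonicity [13,20].

Under weaker monotonicity assumptions, more elaborate methods are normally used. Those of [4,14] take two evaluations per step and assume Lipschitz and sequential weak continuity. For quasimonotone mappings, [16] assumes uniform continuity and weak lower semicontinuity of the norm of the mapping, and adds a growth condition to obtain strong convergence. The finite-dimensional methods of [7,19] need only continuity and a solution of the dual problem, but use line searches and accumulate half-spaces. All of these treat general operators. Our purpose is to show that, for the two-block operator $T$, the simple iteration (1.2) suffices whenever the system does not collapse to a single inequality.

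**Definition 1.1** A mapping $G$ on a convex subset $X$ of a Hilbert space is *monotone* if $\langle Gu-Gx,u-x\rangle\ge0$ for all $x,u\in X$. It is *pseudomonotone* if, for all $x,u\in X$,

$$\langle Gx,u-x\rangle\ge0\ \Rightarrow\ \langle Gu,u-x\rangle\ge0 .$$

We write $S(G,X)=\{x\in X:\langle Gx,u-x\rangle\ge0\ \forall u\in X\}$.

Pseudomonotonicity gives the same implication with both inequalities strict. If $T$ is pseudomonotone, so are $F-v$ and $K+u$ for all $[u,v]\in C$. We also use the fact that a point which solves the variational inequality on a relative neighbourhood of itself in $X$ belongs to $S(G,X)$.

**Definition 1.2** System (1.1) is *degenerate* if one of its two lines is satisfied by every $[u^*,v^*]\in C$. Otherwise it is *nondegenerate*.

**Remark 1.1** Suppose that the second line always holds. Applying it at interior points of segments and using continuity, we get $\langle Kv+u,y-v\rangle=0$ for all $u\in U$ and $v,y\in V$. Hence $U-U\perp V-V$. The same follows if the first line always holds. A degenerate system is therefore a single variational inequality in one unknown. In particular, (1.1) is nondegenerate for all $F,K$ if one of $U,V$ has an interior point and the other has more than one point.

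**Lemma 1.1** (see [18]) *Let $G$ be continuous and pseudomonotone on a nonempty closed convex set $X$. Then*
$$S(G,X)=\{x\in X:\langle Gu,u-x\rangle\ge0\ \ \forall u\in X\}.$$
*This set is closed and convex, and it is nonempty if $X$ is bounded.*

**Lemma 1.2** [17] *Let $a_n,\beta_n\ge0$ and $\gamma_n\in[0,1]$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n+\beta_n$. If $\sum\gamma_n=\infty$, $\limsup\sigma_n\le0$ and $\sum\beta_n<\infty$, then $a_n\to0$.*

The next two lemmas show that pseudomonotonicity of $T$ restricts $F$ and $K$ severely. They are modelled on the theorem of Debreu and Koopmans [12] on quasiconvex separable sums, and on the monotonicity indices of Crouzeix and Hassouni [11] for uncoupled products of operators.

For $x,x+h\in U$ and $y,y+k\in V$, put

$$A(t)=\langle F(x+th)-y,h\rangle,\qquad B(r)=\langle K(y+rk)+x,k\rangle,\qquad \eta=\langle h,k\rangle .$$

If $T$ is pseudomonotone and $t,t+\sigma,r,r+\rho\in[0,1]$, then

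$$\begin{aligned}&\sigma(A(t)-\eta r)+\rho(B(r)+\eta t)=0\\ &\qquad\Rightarrow\ \sigma\big(A(t+\sigma)-A(t)\big)+\rho\big(B(r+\rho)-B(r)\big)\ge0 .\end{aligned}\tag{1.3}$$

This is the definition applied at $[x+th,y+rk]$ with increment $[\sigma h,\rho k]$.

**Lemma 1.3** *Let $T$ be pseudomonotone and suppose that $F$ is not monotone. Then $K$ is monotone. Moreover, if $v,v'\in V$ and $\langle Kv-Kv',v-v'\rangle=0$, then $\langle Kv+u,v-v'\rangle=0$ for all $u\in U$.*

*Proof* Choose $x,h$ with $A(1)<A(0)$. Call $t\in[0,1)$ a descent point if $A<A(t)$ on $(t,1]$. The last point at which $A$ takes a given value in $(A(1),A(0))$ is a descent point, so there are infinitely many.

Suppose that $B(1)<B(0)$ for some $y,k$, and fix a descent point $t$. Splitting $[0,1]$ at the zero of $r\mapsto A(t)-\eta r$ if necessary, we find an interval $[r_1,r_2]$ on which this function does not change sign and $B(r_1)>B(r_2)$. Take $b\in(B(r_2),B(r_1))$, and let $r^-$ and $r^+$ be the first and last points of $[r_1,r_2]$ at which $B=b$.

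The two numbers $(A(t)-\eta r^\pm)(b+\eta t)$ are both nonpositive or both nonnegative. In the first case, the equation in (1.3) has arbitrarily small nonzero solutions with $\sigma,\rho\ge0$ at $r=r^+$. In the second case, it has such solutions with $\sigma\ge0\ge\rho$ at $r=r^-$. In both cases the conclusion of (1.3) fails. Thus $K$ is monotone.

For the last assertion take $y=v'$ and $k=v-v'$, so that $B$ is constant. If $B+\eta t\ne0$ at a descent point $t$, then (1.3) fails for $r=1/2$, small $\sigma>0$ and the corresponding $\rho$. So $B+\eta t=0$ for two values of $t$, whence $\langle Kv+x,k\rangle=B=0$. Given $u\in U$, the pair $x,x+h$ may be replaced by $(1-\delta)x+\delta u$, $(1-\delta)(x+h)+\delta u$, which still violates monotonicity for small $\delta>0$. This gives $\langle Kv+(1-\delta)x+\delta u,k\rangle=0$, and so $\langle Kv+u,k\rangle=0$. □

Let $D_+$ denote the lower right Dini derivative. For a continuous function $A$ on $[0,1]$ with $A(0)\ge c$, and for $\beta>0$, we have

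$$\big[\,D_+A(t)\ge-\beta\ \text{ whenever }\ c-2\beta\le A(t)\le c\,\big]\ \Rightarrow\ A(1)\ge c-\beta .\tag{1.4}$$

Otherwise $A$ would pass from $c$ to a value below $c-\beta$ on a subinterval where $c-2\beta\le A\le c$, although $A(t)+\beta t$ is nondecreasing there.

**Definition 1.3** Let $G:X\to H$ with $X$ convex, and let $Z\subseteq X$. For $x,x+h\in X$ write $A(t)=\langle G(x+th),h\rangle$. We call $G$ *monotone to first order on $Z$* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all such $x,h$, all $t\in[0,1)$ with $x+th\in Z$, and all $s\in(0,\delta]$,

$$|A(t)|\le s\ \Rightarrow\ D_+A(t)\ge-\varepsilon s .$$

If this property holds on two sets, it holds on their union.

**Lemma 1.4** *Let $T$ be pseudomonotone, $K$ monotone and $U$ bounded. Fix $y,y+k\in V$, and put $G=F-y$ and $p(u)=\langle Ky+u,k\rangle$.*

(a) *For every $\gamma>0$, $G$ is monotone to first order on $\{u\in U:|p(u)|\ge\gamma\}$.*

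(b) *If $\langle K(y+k)-Ky,k\rangle>0$, there are $M,M'>0$ such that, on every segment of $U$,*
$$D_+A(t)\ge-M\big(A(t)^2+\eta^2\big),\tag{1.5}$$
*and, for all $x,u\in U$,*
$$\langle Fu-Fx,u-x\rangle\ge-M'\big(\langle Gx,u-x\rangle^2+\langle k,u-x\rangle^2\big).\tag{1.6}$$

*Proof* The function $\kappa(r)=\langle K(y+rk)-Ky,k\rangle$ is continuous and nondecreasing, $\kappa(0)=0$, and $B(r)+\eta t=p(x+th)+\kappa(r)$. Suppose that $\kappa$ is differentiable at $r\in(0,1)$ and that $p(x+th)+\kappa(r)\neq0$. Solve the equation in (1.3) for $\rho$, divide the conclusion by $\sigma^2$ and let $\sigma\downarrow0$. This gives

$$D_+A(t)\ge-\kappa'(r)\left(\frac{A(t)-\eta r}{p(x+th)+\kappa(r)}\right)^2 .\tag{1.7}$$

(a) Let $s\in(0,1]$ satisfy $\kappa(s)\le\gamma/2$. Since $\int_0^s\kappa'\le\kappa(s)$, there is $r\in(0,s)$ with $\kappa'(r)\le\kappa(s)/s$. If $|A(t)|\le s$ and $|p(x+th)|\ge\gamma$, then (1.7) yields
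$$D_+A(t)\ge-4\gamma^{-2}(1+\|k\|\operatorname{diam}U)^2\,\kappa(s)\,s .$$
The assertion follows because $\kappa(s)\to0$ as $s\downarrow0$.

(b) Fix two points $r,r'\in(0,1)$ of differentiability with $\kappa(r)<\kappa(r')$. For at least one of them, the denominator in (1.7) has modulus at least $(\kappa(r')-\kappa(r))/2$. This proves (1.5).

Now let $c=A(0)$ and $\beta>4M(c^2+\eta^2)$. If $\beta\le1/(16M)$, then $c-2\beta\le A\le c$ implies
$$M(A^2+\eta^2)\le2M(c^2+\eta^2)+8M\beta^2\le\beta,$$
so $A(1)-A(0)\ge-\beta$ by (1.4). If $\beta>1/(16M)$, then $A(1)-A(0)\ge-16ML\beta$, where $L$ bounds $|\langle Fu-Fx,u-x\rangle|$ on $U\times U$. Letting $\beta\downarrow4M(c^2+\eta^2)$ gives (1.6). □

All measures below are Borel probability measures concentrated on separable sets.

**Lemma 1.5** *Let $X\subseteq H$ be nonempty, bounded, closed and convex. Let $G:X\to H$ be bounded, continuous and monotone to first order on $X$.*

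(a) *For every $\varepsilon>0$ there is $\delta>0$ such that, for $x,u\in X$ and $|c|\le\delta$,*
$$\langle Gx,u-x\rangle\ge c\ \Rightarrow\ \langle Gu,u-x\rangle\ge c-\varepsilon|c| .$$
*In particular, $G$ is pseudomonotone.*

(b) *If a measure $\mu$ on $X$ satisfies $\int\langle Gu,u-x\rangle\,d\mu(u)\le0$ for all $x\in X$, then its barycentre $\bar u$ belongs to $S(G,X)$.*

*Proof* (a) We may assume $\varepsilon\le1/2$. For $c\ne0$, use (1.4) with $\beta=\varepsilon|c|$, and Definition 1.3 with $\varepsilon/2$ and $s=2|c|$. The case $c=0$ follows by letting $c\uparrow0$.

(b) Put $S=S(G,X)$ and $u^*=P_S\bar u$, and suppose that $\rho=\|\bar u-u^*\|>0$. By Lemma 1.1 and the hypothesis, $\langle Gu,u-u^*\rangle=0$ almost everywhere. Since $u^*\in S$, pseudomonotonicity then gives

$$\langle Gu^*,u-u^*\rangle=0\quad\mu\text{-a.e.}\tag{1.8}$$

Let $X_R=\{x\in X:\|x-\bar u\|\le R\}$, and choose $x_R\in S(G,X_R)$ for $0<R<\rho$. We show that $x_R\to u^*$ as $R\uparrow\rho$. By Lemma 1.1 and continuity, every weak cluster point $x$ lies in $S(G,X_\rho)$. This convex set also contains $u^*$. If $x\ne u^*$, their midpoint lies in the open ball of radius $\rho$ about $\bar u$, hence in $S$, which is impossible. Thus $x_R\rightharpoonup u^*$, and the convergence is strong because $\|x_R-\bar u\|\le\|u^*-\bar u\|$.

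Consider the affine function $a_R(u)=\langle Gx_R,u-x_R\rangle$. By (1.8), $\|a_R\|_{L^\infty(\mu)}\to0$. Put $\Delta=\operatorname{diam}X$. For $u\in X$, the point $\bar u+(R/\Delta)(u-\bar u)$ lies in $X_R$, so
$$a_R(u)\ge-(\Delta/R-1)\,a_R(\bar u).$$
As $x_R\notin S$, this forces $a_R(\bar u)>0$. It also gives $\int|a_R|\,d\mu\le(2\Delta/R)\,a_R(\bar u)$. Apply (a) with $\varepsilon=\rho/(4\Delta)$ and $c=a_R(u)$. For $R$ close to $\rho$ we obtain the contradiction
$$0\ge\int\langle Gu,u-x_R\rangle\,d\mu\ge\Big(1-\frac{\rho}{2R}\Big)a_R(\bar u)>0 .\qquad\square$$

The result we improve is the following.

**Theorem 1.1** [20, Theorem 2.1] *Let $T$ be pseudomonotone and $\Omega\neq\emptyset$. Let $\alpha_n,\lambda_n,\theta_n\in(0,1]$ satisfy $\theta_n\to0$, $\lambda_n/\theta_n\to0$ and $\sum\lambda_n\theta_n<\infty$. There is $d>0$ with the following property. If $\lambda_n\le d$ and $\lambda_n/\theta_n\le d^2$ for all $n$, then strong convergence of (1.2) to a point of $\Omega$ is equivalent to $\liminf_n\operatorname{dist}(z_n,\Omega)=0$.*

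This theorem does not say when its last condition holds. Under its summability assumption, the condition can fail even for $F=K=0$ (Theorem 2.3 below). A convergence theorem must therefore use a different range of parameters.

## 2 Main results

We write $z_n=[u_n,v_n]$ and
$$\tau_n=\alpha_n\lambda_n,\qquad\gamma_n=\tau_n\theta_n,\qquad\xi_n=Tz_n+\theta_n(z_n-w).$$

**Theorem 2.1** *Let $F:U\to H$ and $K:V\to H$ be bounded continuous mappings on nonempty closed convex subsets of a real Hilbert space $H$, and let $T$ be pseudomonotone. Assume that system (1.1) is nondegenerate, or that $F$ and $K$ are both monotone. Let $\alpha_n,\lambda_n,\theta_n\in(0,1]$ satisfy*

(i) $\theta_n\to0$ *and* $\lambda_n/\theta_n\to0$;

(ii) $\sum\alpha_n\lambda_n\theta_n=\infty$;

(iii) $\sum|\theta_n-\theta_{n-1}|<\infty$ *or* $|\theta_n-\theta_{n-1}|/(\alpha_n\lambda_n\theta_n)\to0$.

*Let $\{z_n\}$ be generated by (1.2) from $z_0,w\in C$.*

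(a) *If $\{z_n\}$ is bounded, then $\Omega\ne\emptyset$ and $z_n\to P_\Omega w$ strongly.*

(b) *If $\Omega\ne\emptyset$, there is $d>0$, independent of the parameter sequences, such that $z_n\to P_\Omega w$ strongly whenever $\lambda_n/\theta_n\le d$ for all $n$.*

*Proof* The proof has six steps. Step 1 reduces (b) to (a). Steps 2–5 show that weak limits of long averages of the iterates are solutions, and Step 6 deduces (a).

**Step 1.** We claim that (a) implies (b). Let $z^*\in\Omega$ and $a_n=\|z_n-z^*\|^2$. By Lemma 1.1, $\langle Tz_n,z_n-z^*\rangle\ge0$. Convexity of the squared norm and nonexpansiveness of $P_C$ give

$$a_{n+1}\le a_n-2\gamma_n\langle z_n-w,z_n-z^*\rangle+\tau_n\lambda_n\|\xi_n\|^2.\tag{2.1}$$

We have $2\langle z_n-w,z_n-z^*\rangle=\|z_n-w\|^2+a_n-\|w-z^*\|^2$ and $\|\xi_n\|^2\le2\|Tz_n\|^2+2\theta_n^2\|z_n-w\|^2$. Hence, if $\lambda_n\le1/2$,

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\Big(\|w-z^*\|^2+\frac{2\lambda_n}{\theta_n}\|Tz_n\|^2\Big).\tag{2.2}$$

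Put $r^2=\max\{a_0,\|w-z^*\|^2+2\}$ and
$$d=\big(2+\sup\{\|Tz\|^2:z\in C,\ \|z-z^*\|\le r\}\big)^{-1}.$$
If $\lambda_n/\theta_n\le d$ for all $n$, then $a_n\le r^2$ by induction, and the claim follows.

From now on, $\{z_n\}$ is bounded and $\Gamma=\sup\|\xi_n\|<\infty$. In Steps 2–5 we prove the following assertion.

> **(A)** Let $I_j$ be finite intervals of indices with $L_j=\sum_{n\in I_j}\tau_n\to\infty$. If $L_j^{-1}\sum_{n\in I_j}\tau_nz_n\rightharpoonup\bar z=[\bar u,\bar v]$, then $\bar z\in\Omega$.

Note that the corresponding averages of any null sequence tend to zero.

**Step 2.** We claim that it suffices to prove (A) when $C$ is bounded, the system is nondegenerate and $F$ is not monotone. Put $g_n=\lambda_n^{-1}\big(z_n-P_C(z_n-\lambda_n\xi_n)\big)$. The characterization of the projection gives $\langle g_n-\xi_n,z_n-\zeta\rangle\ge\lambda_n\langle g_n-\xi_n,g_n\rangle$ for $\zeta\in C$. Therefore, for each $\zeta\in C$,

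$$z_{n+1}=z_n-\tau_ng_n,\qquad\|g_n\|\le\Gamma,\qquad\langle g_n,z_n-\zeta\rangle\ge\langle Tz_n,z_n-\zeta\rangle-o(1).\tag{2.3}$$

The proof of (A) uses the iteration only through (2.3) and $\tau_n\to0$.

Intersect $U$ and $V$ with a closed ball about the origin of radius greater than $\sup\|z_n\|$, so large that a nondegenerate system remains nondegenerate. Then (2.3) persists. If $\bar z$ solves the truncated system, it solves the original one, since $\bar u$ and $\bar v$ are interior to the ball. So we may assume in Steps 2–5 that $C$ is bounded.

Suppose that $F$ and $K$, and hence $T$, are monotone. Averaging the identity
$$2\tau_n\langle g_n,z_n-\zeta\rangle=\|z_n-\zeta\|^2-\|z_{n+1}-\zeta\|^2+\tau_n^2\|g_n\|^2$$
over $I_j$ and using (2.3), we get $\langle T\zeta,\bar z-\zeta\rangle\le0$ for all $\zeta\in C$. Thus $\bar z\in\Omega$.

In the remaining case the system is nondegenerate and one of $F,K$ is not monotone. The isometry $[u,v]\mapsto[v,-u]$ transforms the problem for $(F,K)$ into the problem for $(K,-F(-\,\cdot))$ on $V\times(-U)$. So we may assume that $F$ is not monotone.

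By Lemma 1.3, $K$ is then monotone. By nondegeneracy and the last assertion of that lemma, there are $y,y+k\in V$ with

$$\langle K(y+k)-Ky,k\rangle>0.\tag{2.4}$$

**Step 3.** Call $\Phi$ *cylindrical* if it is a $C^2$ function of finitely many continuous linear functionals of $z$. We claim that there is a measure $\pi$ on pairs $z=[u,v]\in C$, $g=[g^u,g^v]$, with $\|g\|\le\Gamma$ and $\int z\,d\pi=\bar z$, such that

$$\int\langle\nabla\Phi(z),g\rangle\,d\pi=0\quad\text{for every cylindrical }\Phi,\tag{2.5}$$

$$\int\langle g^u,u-x\rangle\,d\pi=\int\langle g^v,v-x\rangle\,d\pi=0\quad\text{for every }x\in H,\tag{2.6}$$

and, for $\pi$-almost every $(z,g)$,

$$\langle g,z-\zeta\rangle\ge\langle Tz,z-\zeta\rangle\quad\text{for all }\zeta\in C.\tag{2.7}$$

The construction follows the closed-measure method used in finite dimensions in [2,3]. To identify the limit we use an argument in the manner of Minty and Brézis [5].

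Let $H_0$ be a closed separable subspace containing the components of all $z_n$ and $g_n$. Let $Y$ be the set of triples $(z,g,s)$ with $z\in C\cap H_0^2$, $g\in H_0^2$, $\|g\|\le\Gamma$ and $|s|\le\Gamma\sup\|z_n\|$. With the weak topology in $z$ and $g$, the space $Y$ is compact and metrizable, and its Borel sets are those of the norm topology. Along a subsequence, the measures
$$\pi_j=L_j^{-1}\sum_{n\in I_j}\tau_n\,\delta_{(z_n,\,g_n,\,\langle g_n,z_n\rangle)}$$
converge weak* to a measure $\pi$ on $Y$, and $\int z\,d\pi=\bar z$.

Summing $\Phi(z_n)-\Phi(z_{n+1})=\tau_n\langle\nabla\Phi(z_n),g_n\rangle+O(\tau_n^2)$ over $I_j$ gives (2.5), because the integrand is continuous on $Y$. The same computation with $\|z\|^2/2$ gives $\int s\,d\pi=0$. Now apply (2.5) to linear functions and to $\sum_{i\le m}\langle u,e_i\rangle^2$ and $\sum_{i\le m}\langle v,e_i\rangle^2$, where $\{e_i\}$ is an orthonormal basis of $H_0$. Dominated convergence yields (2.6). In particular,

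$$\int\big(s-\langle g,z\rangle\big)\,d\pi=0.\tag{2.8}$$

Take $y,k$ as in (2.4). For $\zeta\in C$ with first component $x$, put
$$Q_\zeta(z)=M'\big(\langle Fx-y,u-x\rangle^2+\langle k,u-x\rangle^2\big).$$
This function is weakly continuous in $z$, and $Q_\zeta(z)\le M''\|z-\zeta\|^2$ with $M''$ independent of $z$ and $\zeta$. By (1.6) and the monotonicity of $K$, we have $\langle Tz-T\zeta,z-\zeta\rangle\ge-Q_\zeta(z)$. Hence, by (2.3), the function
$$\Psi_\zeta(z,g,s)=s-\langle g,\zeta\rangle-\langle T\zeta,z-\zeta\rangle+Q_\zeta(z),$$
which is continuous on $Y$, has a negative part whose $\pi_j$-integral tends to zero. Consequently $\Psi_\zeta\ge0$ on the support of $\pi$, for every $\zeta\in C$.

At a point of the support, the choice $\zeta=z$ gives $s\ge\langle g,z\rangle$. By (2.8), equality holds almost everywhere. At such a point, replace $\zeta$ by $z+\delta(\zeta-z)$ in $\Psi_\zeta\ge0$, divide by $\delta$ and let $\delta\downarrow0$. This proves (2.7).

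**Step 4.** We claim that $\bar z$ satisfies the second line of (1.1), and that

$$\int\psi(z)\langle Kv+u,y-v\rangle\,d\pi\ge0\tag{2.9}$$

for every $y\in V$ and every cylindrical $\psi\ge0$.

Taking $\zeta=[x,v]$ and $\zeta=[u,y]$ in (2.7) and using (2.6), we obtain

$$\int\langle Fu-v,u-x\rangle\,d\pi\le0,\qquad\int\langle Kv+u,v-y\rangle\,d\pi\le0\qquad(x\in U,\ y\in V).\tag{2.10}$$

Since $C$ is bounded, the system has a solution $z^*=[u^*,v^*]$. In the identity
$$\langle Tz,z-z^*\rangle=\langle Fu-v^*,u-u^*\rangle+\langle Kv+u^*,v-v^*\rangle,$$
both terms on the right are nonnegative by Lemma 1.1. By (2.10), they vanish almost everywhere. Also $0\le\langle Kv-Kv^*,v-v^*\rangle\le\langle Kv+u^*,v-v^*\rangle$. So almost every $v$ lies in
$$N=\{y\in V:\langle Ky-Kv^*,y-v^*\rangle=0\}.$$
By Lemma 1.3,

$$y-v^*\perp U-U\qquad(y\in N).\tag{2.11}$$

It follows that $\int\langle u,v-y\rangle\,d\pi=\langle\bar u,\bar v-y\rangle$ for every $y\in V$. Together with (2.10) and the monotonicity of $K$, this gives $\langle Ky+\bar u,\bar v-y\rangle\le0$ for all $y\in V$. Thus $\bar v\in S(K+\bar u,V)$, which is the first claim.

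Next, (2.10) with $y=\bar v$ gives
$$\iint\langle Kv-Kv',v-v'\rangle\,d\pi\,d\pi=2\int\langle Kv,v-\bar v\rangle\,d\pi\le0.$$
So the first integrand vanishes for almost every pair. By Lemma 1.3 and (2.7),
$$\langle g^v,v-v'\rangle\ge\langle Kv+u,v-v'\rangle=0$$
for almost every pair. The left side has double integral zero by (2.6), so it also vanishes almost everywhere. By Fubini's theorem, almost every $(z,g)$ satisfies $\langle g^v,v-\bar v\rangle=0$ and $g^v\in W$, where $W$ is the closed subspace
$$W=\Big\{q\in H:\int\langle q,v-\bar v\rangle^2\,d\pi=0\Big\}.$$

Given $y\in V$, put $q=P_W(y-\bar v)$. Then, almost everywhere,
$$\langle Kv+u,y-v\rangle\ge\langle g^v,y-v\rangle=\langle g^v,q\rangle.$$
Apply (2.5) to $\Phi(z)=\psi(z)\langle q,v-\bar v\rangle$. The second factor vanishes almost everywhere, so $\int\psi\,\langle g^v,q\rangle\,d\pi=0$. This proves (2.9).

**Step 5.** We claim that $\bar z$ satisfies the first line of (1.1).

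Choose $y_0\in N$ and $y_1\in V$ with $\langle Ky_1-Ky_0,y_1-y_0\rangle>0$. If $N\ne V$, take $y_0=v^*$ and $y_1\notin N$. If $N=V$, use (2.4). Put $G=F-y_0$ and $k=y_1-y_0$. By (2.11), the mappings $G$, $F-\bar v$ and $F-y$ $(y\in N)$ differ by vectors orthogonal to $U-U$. Hence we must show that $\bar u\in S(G,U)$, and (2.10) gives

$$\int\langle Gu,u-x\rangle\,d\pi\le0\qquad(x\in U).\tag{2.12}$$

For $y\in N$ let $p_y(u)=\langle Ky+u,y_1-y\rangle$, and let $p=p_{y_0}$. By (2.11), each $p_y-p$ is constant on $U$. By Lemma 1.4(a), $G$ is monotone to first order on every set $\{|p_y|\ge\gamma\}$ with $y\in N$ and $\gamma>0$.

*Case 1: $p_y\ne p$ on $U$ for some $y\in N$.* For small $\gamma$, the sets $\{|p|\ge\gamma\}$ and $\{|p_y|\ge\gamma\}$ cover $U$. Thus $G$ is monotone to first order on $U$, and Lemma 1.5(b) proves the claim.

Outside Case 1, we have $\langle Kv+u,y_1-v\rangle=p(u)$ almost everywhere. Taking $\psi=\max\{-p(u),0\}^3$ in (2.9) shows that $p(u)\ge0$ almost everywhere. Two cases remain.

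*Case 2: $p(\bar u)=0$.* Then $p(u)=0$ almost everywhere. With $M$ from (1.5), put
$$X=\{u\in U:|p(u)|\le1/(3M)\},\qquad\hat Gu=Gu+2Mp(u)k.$$
On a segment of $X$, the function associated with $\hat G$ is $\hat A=A+2Mp\eta$, and $p$ has derivative $\eta$. Hence
$$D_+\hat A\ge-MA^2+M\eta^2\ge-2M\hat A^2+M\eta^2(1-8M^2p^2)\ge-2M\hat A^2.$$
So $\hat G$ is monotone to first order on $X$. Since $\hat Gu=Gu$ almost everywhere, (2.12) and Lemma 1.5(b) give $\bar u\in S(\hat G,X)$. Now $\hat G\bar u=G\bar u$, and $X$ is a neighbourhood of $\bar u$ in $U$. Therefore $\bar u\in S(G,U)$.

*Case 3: $p(\bar u)>0$.* We move the measure away from $\{p=0\}$ by contracting it towards a suitable solution.

For $0<\varepsilon\le1$, the mapping $G-\varepsilon k=F-(y_0+\varepsilon k)$ is pseudomonotone. Choose $x_\varepsilon\in S(G-\varepsilon k,U)$. By Lemma 1.1 and (2.12),
$$0\le\int\langle Gu-\varepsilon k,u-x_\varepsilon\rangle\,d\pi\le\varepsilon\big(p(x_\varepsilon)-p(\bar u)\big).$$
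Let $u^\circ$ be a weak cluster point of $x_\varepsilon$ as $\varepsilon\downarrow0$. Then $p(u^\circ)\ge p(\bar u)>0$, and $u^\circ\in S(G,U)$ by Lemma 1.1. By (2.12), almost every $u$ satisfies $\langle Gu,u-u^\circ\rangle=0$ and $p(u)\ge0$.

Fix such a $u$ and write $u^t=u^\circ+t(u-u^\circ)$. For $0<t<1$ we have $\langle Gu^t,u-u^\circ\rangle=0$. Indeed, this number is nonnegative by Lemma 1.1, and a positive value would imply $\langle Gu,u-u^\circ\rangle>0$.

Let $0<s<t<1$, $x\in U$ and $x^\delta=u^s+\delta(x-u^s)$. We have
$$u^t-x^\delta=\frac{t-s}{s}(x^\delta-u^\circ)+\frac{t\delta}{s}(u^s-x)$$
and $\langle Gx^\delta,x^\delta-u^\circ\rangle\ge0$. Therefore
$$\langle Gx^\delta,u^t-x^\delta\rangle\ge\frac{t\delta}{s}\langle Gx^\delta,u^s-x\rangle.$$
For small $\delta>0$, both $x^\delta$ and $u^t$ lie in $U\cap\{p\ge(1-t)p(u^\circ)\}$. Lemma 1.5(a) on this set yields
$$\delta\langle Gu^t,u^s-x\rangle=\langle Gu^t,u^t-x^\delta\rangle\ge\frac{t\delta}{s}\langle Gx^\delta,u^s-x\rangle-o(\delta).$$
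Divide by $\delta$, let $\delta\downarrow0$, and then let $t\uparrow1$. Since $\langle Gu,u^s-u\rangle=0$, we obtain

$$\langle Gu^s,u^s-x\rangle\le s\langle Gu,u-x\rangle\qquad(x\in U).\tag{2.13}$$

The distribution of $u^s$ under $\pi$ is concentrated on $X=U\cap\{p\ge(1-s)p(u^\circ)\}$, where $G$ is monotone to first order. By (2.12), (2.13) and Lemma 1.5(b), its barycentre $\bar u^s=u^\circ+s(\bar u-u^\circ)$ lies in $S(G,X)$. Since $p(\bar u^s)>(1-s)p(u^\circ)$, it lies in $S(G,U)$. Letting $s\uparrow1$ gives $\bar u\in S(G,U)$.

This completes the proof of (A).

**Step 6.** We return to the original set $C$ and claim that $z_n\to P_\Omega w$. Since $\sum\tau_n=\infty$, assertion (A) shows that $\Omega\ne\emptyset$. Put
$$z^*=P_\Omega w,\qquad a_n=\|z_n-z^*\|^2,\qquad\ell_n=\langle w-z^*,z_n-z^*\rangle.$$
Fix $\varepsilon>0$ and define
$$b_n=\sup_{m\ge n}\sum_{i=n}^{m-1}\tau_i(\ell_i-\varepsilon)\ge0.$$

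We show that $b=\sup_nb_n$ is finite. Otherwise there are intervals $I_j$ over which these sums tend to infinity. As $\{\ell_n\}$ is bounded, $L_j\to\infty$. A weak cluster point $\bar z$ of the corresponding averages satisfies $\langle w-z^*,\bar z-z^*\rangle\ge\varepsilon$. But $\bar z\in\Omega$ by (A), which contradicts $z^*=P_\Omega w$.

By definition, $\tau_n(\ell_n-\varepsilon)\le b_n-b_{n+1}$. Since $\langle z_n-w,z_n-z^*\rangle=a_n-\ell_n$, inequality (2.1) gives
$$a_{n+1}\le(1-2\gamma_n)a_n+2\gamma_n\varepsilon+2\theta_n(b_n-b_{n+1})+\Gamma^2\tau_n\lambda_n.$$
Thus $c_n=a_n+2\theta_{n-1}b_n$ satisfies
$$c_{n+1}\le(1-2\gamma_n)c_n+2\gamma_n\Big(\varepsilon+2b\theta_{n-1}+\frac{\Gamma^2\lambda_n}{2\theta_n}\Big)+2b|\theta_n-\theta_{n-1}|.$$
By (i)–(iii), Lemma 1.2 applies to $\max\{c_n-\varepsilon,0\}$ for large $n$. Hence $\limsup a_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $z_n\to z^*$. □

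Condition (iii) holds for every nonincreasing sequence $\{\theta_n\}$. For monotone flows in continuous time, bounded variation of the regularization parameter is the condition of Cominetti, Peypouquet and Sorin [10].

The constant $d$, like that of Theorem 1.1, depends on an unknown solution. It can be avoided by normalizing the steps.

**Theorem 2.2** *Let $F$ and $K$ satisfy the assumptions of Theorem 2.1. Let $0<b<a$ with $a+b\le1$, and run (1.2) from any $z_0,w\in C$ with*
$$\alpha_n=1,\qquad\theta_n=(n+1)^{-b},\qquad\lambda_n=\frac{(n+1)^{-a}}{2+\|Tz_n\|^2}.$$
*If $\Omega\ne\emptyset$, then $z_n\to P_\Omega w$ strongly. If $\Omega=\emptyset$, then $\{z_n\}$ is unbounded.*

*Proof* If $\{z_n\}$ is bounded, so is $\{Tz_n\}$. The parameters then satisfy (i)–(iii), and Theorem 2.1(a) applies. It remains to note that $\lambda_n\le1/2$ and $\lambda_n\|Tz_n\|^2\le\theta_n$. So, when $\Omega\neq\emptyset$, inequality (2.2) shows that $\{z_n\}$ is bounded. □

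We next show that neither (ii) nor the nondegeneracy assumption can be deleted from Theorem 2.1.

**Theorem 2.3** (a) *Let $H=U=V=\mathbb R$, $F=K=0$ and $w=0$, so that the system is nondegenerate and $\Omega=\{0\}$. If $\alpha_n,\lambda_n,\theta_n\in(0,1]$, $\sum\alpha_n\lambda_n\theta_n<\infty$ and $z_0\ne0$, then $\inf_n\|z_n\|>0$.*

(b) *Let $H=\mathbb R^2$, $U=\{(a,b):a\ge-1/2\}$, $V=\{0\}$, $K=0$, $w=[(4,0),0]$ and*
$$F(a,b)=\frac{(-b,a)}{1+a}.$$
*Then $T$ is bounded, continuous and pseudomonotone, and $\Omega=\{0\}$. Let the parameters satisfy (i)–(iii). For every sufficiently large $n_0$, iteration (1.2) started at index $n_0$ with $\|u_{n_0}\|=1/4$ satisfies $\|u_n\|\ge1/8$ for all $n\ge n_0$.*

*Proof* (a) Here $\|z_{n+1}\|^2=\big((1-\gamma_n)^2+\tau_n^2\big)\|z_n\|^2$. The factors are positive and $\sum\gamma_n<\infty$, so their partial products are bounded away from zero.

(b) Let $J(a,b)=(-b,a)$. Both $\langle Fx,u-x\rangle$ and $\langle Fu,u-x\rangle$ are positive multiples of $\langle Jx,u\rangle$. So $F$, and hence $T$, is pseudomonotone. The only zero of $F$ is the origin, and on the boundary of $U$ the second coordinate of $F$ equals $-1$. Thus $\Omega=\{0\}$.

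For $u=(a,b)$ put $q(u)=4b+2ab-2b\|u\|^2$. A direct calculation gives
$$\langle Fu,u\rangle=0,\qquad\langle\nabla q(u),Fu\rangle=4a-2\|u\|^2.$$
Let $\Lambda_n=\frac12\|u_n\|^2+\theta_{n-1}q(u_n)$. If $\|u_n\|\le1/4$ and $n$ is large, the projection onto $U$ in (1.2) is inactive, and Taylor's formula gives

$$\Lambda_{n+1}-\Lambda_n=\gamma_n\|u_n\|^2+O\big(\gamma_n(\theta_n+\lambda_n/\theta_n)+|\theta_n-\theta_{n-1}|\big),\tag{2.14}$$

with an absolute implied constant.

Suppose that $n>n_0$ is the first index with $\|u_n\|<1/8$, and let $m-1$ be the last earlier index with $\|u_{m-1}\|\ge1/4$. Since $\|u_{i+1}-u_i\|\le\lambda_i(3\|u_i\|+4)$, we have $\|u_m\|\ge1/5$ if $n_0$ is large. Moreover, $1/8\le\|u_i\|<1/4$ for $m\le i<n$. Summing (2.14) and using (i) and (iii), we get $\Lambda_n-\Lambda_m\ge-o(1)$, uniformly as $n_0\to\infty$. On the other hand,
$$\Lambda_n-\Lambda_m\le\tfrac1{128}-\tfrac1{50}+o(1).$$
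These estimates are incompatible for large $n_0$. □

The following example satisfies the assumptions of Theorem 2.1, but not those of the monotone or strongly pseudomonotone theorems of [9,20].

**Example 2.1** Let $e\in H$ be a unit vector and $J$ a skew-adjoint operator with $\|J\|\le1$. Let $f$ be continuous, zero on $[0,1]$, and affine on $[1,2]$ and $[2,3]$, with $f(2)=21$ and $f(3)=20$. Take $U=\{u:\|u\|\le3\}$, $V=\{te:0\le t\le1\}$, and
$$Fu=Ju+f(\|u\|)\frac{u}{\|u\|}\quad(F0=0),\qquad Kv=v+4e.$$
The system is nondegenerate by Remark 1.1.

To see that $T$ is pseudomonotone, consider the Lipschitz function $\varphi(t)=\langle T[u+th,v+tk],[h,k]\rangle$ on a segment of $C$. Put $r=\|u+th\|$ and $h_r=\langle h,u+th\rangle/r$. Almost everywhere,
$$\varphi'=f'(r)h_r^2+\frac{f(r)}r\big(\|h\|^2-h_r^2\big)+\|k\|^2,$$
where the first two terms are read as zero if $r<1$ or $h=0$. Wherever $\varphi'<0$, we have $r\ge2$, $\|h\|\le\sqrt2|h_r|$ and $\|k\|\le|h_r|$, so $|\varphi|\ge(20-4\sqrt2-8)|h_r|\ge|h_r|$. Hence $\varphi'\ge-\varphi^2$ almost everywhere. By Gronwall's inequality, $\varphi(0)\ge0$ implies $\varphi(1)\ge0$.

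The mapping $F$ is not monotone, since $\langle F(3e)-F(2e),e\rangle=-1$. Nor is $T$ strongly pseudomonotone, since $\varphi$ vanishes identically on the segment from $0$ to $[e,0]$. The second line of (1.1) forces $v^*=0$, and the first then gives $\Omega=\{[u,0]:\|u\|\le1,\ Ju=0\}$.

**Remark 2.1** Theorem 2.1 also covers the operator $[u,v]\mapsto[Fu-L^*v,Kv+Lu]$, where $L:H_1\to H_2$ is a linear map between Hilbert spaces with $\|L\|\le1$. Indeed, the isometries
$$i_1h=\big((I-L^*L)^{1/2}h,\,Lh\big),\qquad i_2k=(0,k)$$
into $H=H_1\times H_2$ satisfy $\langle i_1h,i_2k\rangle=\langle Lh,k\rangle$. Transporting $U,F$ by $i_1$ and $V,K$ by $i_2$ turns this system and its iteration into (1.1) and (1.2).
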